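# Best Basis Approximation of Multiscale Gabor Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a best basis search competes with all sparse expansions over the Gabor dictionary used by matching pursuits. Consider $m$ Gaussian atoms of $\mathbf L^2(\mathbf R)$, with scales in $[1,N]$, centers in $[-N,N]$ and frequencies in $[-\pi,\pi]$, and let $L=\log(2mN/\epsilon)$. We construct a local cosine orthonormal basis in which $O(m^3L^3)$ vectors approximate every linear combination of these atoms with relative error $\epsilon$. The atoms need not be separated, and their coefficients are not bounded. If the error is measured relative to the $\ell^1$ norm of the coefficients, $O(m^2L^3)$ vectors suffice, and the exponent 2 is optimal for these bases. For any signal $f$, dynamic programming finds $O(m^3L^3)$ orthonormal vectors whose approximation error exceeds that of the best $m$ such atoms by at most $\epsilon\|f\|$. The number of inner products and operations is $N$ times a polynomial in $m$ and $L$.

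## 1 Introduction

A musical score lets long chords and brief strokes overlap freely. An orthonormal time-frequency basis is closer to a tiled floor, where each tile excludes those that would cross it. Redundant dictionaries were introduced to recover the freedom of the score. This freedom has a cost, since optimal approximation in a general dictionary is NP-hard [5], whereas the best basis of a structured library is found quickly [4]. It is therefore important to know how much sparsity is lost by insisting on orthogonality.

Mallat and Zhang [11] introduced matching pursuits to expand signals over Gabor atoms of all scales. They observed numerically that a best basis represents nonstationary signals poorly, because structures of different sizes compete for the same tiles. Their experiment does not say how large the loss can be. It might grow like a power of the signal size, or become unbounded when atoms nearly cancel. The classical theory of pursuits does not settle this. Its guarantees suppose that the dictionary is incoherent [6], or they depend upon the $\ell^1$ norm of the coefficients and require a number of terms that is a power of $1/\epsilon$ [9].

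We show that the loss is at most cubic in the number of atoms, up to logarithms of the signal size and of the precision. Section 2 defines the dictionary and a library of local cosine bases. Section 3 associates one basis to any family of Gaussian atoms and states the approximation theorem, which holds uniformly over their linear span.

The closest result is due to Villemoes [16], who approximates a combination of $m$ Walsh atoms by $O(m^2\log(1/\epsilon))$ orthogonal Walsh atoms. Walsh atoms with disjoint tiles are exactly orthogonal. Gaussians have tails, which cancellations can amplify until they carry all the energy. Nielsen [13] uses coalescing Gaussians to disprove Bernstein inequalities in dimensions two and higher. Cancellations have been controlled for pure exponentials [2] [12] and, through Hankel forms, for Gaussians of a single scale [8]. Estimates for Gaussian bumps of different widths appear in [14]. Liu, Li and Moitra [10] combine localization and dynamic programming to fit Gaussian mixtures with positive weights. We know of no previous comparison with a best basis that allows different scales, different frequencies and arbitrary coefficients together.

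Section 4 gives the localization estimate that makes this comparison possible. Section 5 derives an approximation algorithm for arbitrary signals. Section 6 proves that a quadratic loss is unavoidable in our library, and that the cubic bound fails for a smooth window that is not Gaussian.

**Notations**

We write $\langle f,h\rangle$ and $\|f\|$ for the inner product and norm of the complex space $\mathbf L^2(\mathbf R)$, and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The orthogonal projector on the span of a family $\Lambda$ is $\mathbf P_\Lambda$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only upon the profile $\beta$ fixed in section 2. Throughout, $m\ge1$, $N\ge2$, $0<\epsilon<1$ and

$$L=\log\frac{2mN}{\epsilon}.$$

## 2 Gabor Expansions and Local Cosine Bases

Let $g(t)=\pi^{-1/4}e^{-t^2/2}$. The Gabor atom of index $\gamma=(s,u,\xi)$ is

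$$g_\gamma(t)=\frac1{\sqrt s}\,g\Big(\frac{t-u}{s}\Big)e^{i\xi t}.\tag{1}$$

Up to the normalization of $s$, this is the Gaussian dictionary of [11]. We work in continuous time, with the range of parameters that corresponds to signals of size $N$:

$$\mathbf\Gamma_N=\{(s,u,\xi):\ 1\le s\le N,\ |u|\le N,\ |\xi|\le\pi\}.$$

After a dilation, any finite family of atoms lies in some $\mathbf\Gamma_N$. The optimal error with $m$ atoms is

$$\sigma_m(f)=\inf\Big\{\Big\|f-\sum_{k=1}^mc_kg_{\gamma_k}\Big\|:\ c_k\in\mathbf C,\ \gamma_k\in\mathbf\Gamma_N\Big\}.\tag{2}$$

We use two standard properties of the window Fourier transform. At any scale $s$,

$$\langle f,h\rangle=\frac1{2\pi}\iint\langle f,g_{(s,u,\xi)}\rangle\langle g_{(s,u,\xi)},h\rangle\,du\,d\xi.\tag{3}$$

Moreover, the marginals of the spectrogram $\frac1{2\pi}|\langle f,g_{(s,u,\xi)}\rangle|^2$ are $|f|^2$ and $\frac1{2\pi}|\hat f|^2$, convolved with centered Gaussian densities of respective variances $s^2/2$ and $1/(2s^2)$.

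To define the library, we fix a smooth profile $0\le\beta\le1$ that vanishes for $t\le-1$ and satisfies

$$\beta^2(t)+\beta^2(-t)=1,\qquad|\beta^{(n)}(t)|\le C^{n+1}(n!)^2 .$$

One may take $\beta=\sin(\frac\pi2\Theta)$, where $\Theta$ is the distribution function of the density proportional to $e^{-1/(1-t^2)}$ on $(-1,1)$.

A *segmentation* is a partition of $\mathbf R$ into consecutive dyadic intervals $I=[a_i,a_{i+1})$, $i\in\mathbf Z$, together with radii $\eta_i$ such that $\eta_i,\eta_{i+1}\in\{|I|/4,|I|/2\}$ for each $I$. For integers $p\geq 0$ we define

$$w_I(t)=\beta\Big(\frac{t-a_i}{\eta_i}\Big)\beta\Big(\frac{a_{i+1}-t}{\eta_{i+1}}\Big),\qquad\omega_{I,p}=\frac{\pi(p+\frac12)}{|I|},$$

$$\psi_{I,p}(t)=\sqrt{\frac2{|I|}}\;w_I(t)\cos\big(\omega_{I,p}(t-a_i)\big).\tag{4}$$

Coifman and Meyer [3] proved that such a family is an orthonormal basis of $\mathbf L^2(\mathbf R)$ whenever $\eta_i+\eta_{i+1}\le|I|$ for all $I$ (see also [1]). Our library consists of these bases, for all segmentations.

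The support of $w_I$ is within a distance $|I|/2$ of $I$. When $I$ is mapped to $[0,1)$, the window becomes one of four fixed functions $w$. The bounds on their derivatives imply

$$|\hat w(\omega)|\le Ce^{-c\sqrt{|\omega|}}.\tag{5}$$

## 3 Orthogonal Approximation of Gabor Expansions

Let $\gamma_k=(s_k,u_k,\xi_k)$, $1\le k\le m$, be distinct indexes of $\mathbf\Gamma_N$. We build a segmentation that is fine near narrow atoms and where atoms accumulate. Its local size is given by

$$\frac1{\ell(t)}=\sum_{k=1}^m\frac1{s_k+|t-u_k|}.\tag{6}$$

The function $\ell$ is 1-Lipschitz, and $1/m\le\ell(t)\le2N+|t|$. The maximal dyadic intervals $I$ on which $\ell\ge4|I|$ thus form a partition of $\mathbf R$, of Whitney type. The parent of $I$ contains a point where $\ell<8|I|$, so

$$4|I|\le\ell(t)<10|I|\qquad\text{for all }t\in\bar I.\tag{7}$$

Hence $|I|\ge1/(10m)$, and adjacent lengths differ at most by a factor 2. At each endpoint we choose a radius equal to half the smaller adjacent length. This defines a basis $\mathcal B$ of the library. It does not depend upon the frequencies $\xi_k$, nor upon $\epsilon$.

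**Theorem 1** *Let $\mathbf V$ be the span of any $d$ of the atoms $g_{\gamma_1},\dots,g_{\gamma_m}$, where $\gamma_k\in\mathbf\Gamma_N$. There exists a set $\Lambda\subset\mathcal B$ of at most $C(md+d^3)L^3$ vectors such that*

$$\|f-\mathbf P_\Lambda f\|\le\epsilon\|f\|\qquad\text{for all }f\in\mathbf V.\tag{8}$$

*With $K=Cm^{5/2}\sqrt L$, each $\psi_{I,p}\in\Lambda$ satisfies*

$$I\subset[-KN,KN],\qquad|I|\ge\frac1{10m},\qquad p\le K|I|+CL^2.\tag{9}$$

The proof is in Appendix B. For $d=m$, a single set of $Cm^3L^3$ orthonormal vectors approximates the whole span, however badly the atoms are conditioned. If we instead apply the theorem to each atom and take the union of the $m$ sets, we obtain a set $\Lambda$ such that, for all coefficients $c_k$,

$$|\Lambda|\le Cm^2L^3,\qquad\Big\|(\mathbf{Id}-\mathbf P_\Lambda)\sum_kc_kg_{\gamma_k}\Big\|\le\epsilon\sum_k|c_k|.\tag{10}$$

One can equally segment the frequency axis. Up to a constant factor, the Fourier transform maps the atom $(s,u,\xi)$ to the atom $(1/s,\xi,-u)$. A dilation by a power of 2 in $[N,2N)$ brings these indexes into $\mathbf\Gamma_{7N}$. The estimates (8) and (10) therefore hold in bases whose Fourier transforms are local cosines. These are smooth analogues of wavepacket bases. We make no claim for the wavepackets computed with finite filters in [11].

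Since (8) is uniform over $\mathbf V$, it also extends to tensor products. Consider $m$ image atoms $g_{\gamma_k}(t_1)g_{\gamma'_k}(t_2)$, with indexes in $\mathbf\Gamma_N$. Their span is contained in $\mathbf V\otimes\mathbf V'$, where $\mathbf V$ and $\mathbf V'$ are spanned by the factors. It is thus approximated, with relative error $2\epsilon$, by $Cm^6L^6$ separable local cosines.

## 4 Time-Frequency Localization of Sums of Atoms

The bound (8) cannot be proved atom by atom. For example, the Hermite function of order $m-1$ is a limit of combinations of $m$ translates of $g$ whose centers tend to 0. Its spectrogram is concentrated near a circle of radius about $\sqrt{2m}$, where the spectrogram of each atom is exponentially small. We must find where cancellations can move the energy.

The position of $\gamma_k$, as seen from $\gamma=(s,u,\xi)$, is measured by

$$b_k(\gamma)=\frac{s\,\big(u_k-u+is_k^2(\xi_k-\xi)\big)}{s^2+s_k^2}.\tag{11}$$

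It detects a difference in time when $g_{\gamma_k}$ is narrow, and a difference in frequency when it is broad:

$$|b_k|\ge\frac{|u-u_k|}{2s}\quad\text{if }s_k\le s,\qquad\qquad|b_k|\ge\frac{s|\xi-\xi_k|}2\quad\text{if }s_k\ge s.\tag{12}$$

The next lemma shows that, at each scale, the remaining effect of cancellations is governed by at most $d^3$ points of the time-frequency plane.

**Lemma 1** *There exists an absolute constant $0<\theta<1$ with the following property. Let $\mathbf V$ be spanned by $d$ distinct atoms $g_{\gamma_1},\dots,g_{\gamma_d}$, and let $s>0$. There exist multisets $Z_1,\dots,Z_d\subset\mathbf C$, each of at most $d^2$ points and depending only upon $s$ and these atoms, such that the following holds. Let $\gamma=(s,u,\xi)$, $\zeta=u/s-is\xi$ and $R\ge1$. If*

$$\sum_{k=1}^d\frac1{|b_k(\gamma)|}\Big(R+\sum_{v\in Z_k}\frac1{R+|v-\zeta|}\Big)\le\theta\tag{13}$$

*and*

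$$\sum_{k=1}^d\#\{v\in Z_k:\ |v-\zeta|\le4R\}\le R^2,\tag{14}$$

*then $|\langle f,g_\gamma\rangle|\le e^{-R^2}\|f\|$ for all $f\in\mathbf V$.*

The proof is in Appendix A. The points of $Z_k$ are zeros of Wronskians, which are a classical tool for studying sums of exponentials of polynomials [18]. A first consequence is that a sum of atoms occupies a bounded part of the time-frequency plane.

**Lemma 2** *Let $f$ be a combination of $m$ atoms of $\mathbf\Gamma_N$, with $\|f\|=1$. If $H\ge8m^{5/2}/\theta$, then*

$$\int_{|t|>HN}|f(t)|^2dt+\int_{|\omega|>H}|\hat f(\omega)|^2d\omega\le Cm^3N^2e^{-cH^2/m^2}.\tag{15}$$

Proof: suppose that $b=\min_k|b_k(\gamma)|\ge2m^{5/2}/\theta$, and let $R=\theta b/(2m)$. Then $R^2\ge m^3$, which gives (14). The left side of (13) is at most $2Rm/b=\theta$. Hence

$$|\langle f,g_\gamma\rangle|^2\le\sum_k\exp\Big(-\frac{\theta^2|b_k(\gamma)|^2}{2m^2}\Big).\tag{16}$$

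By (12), we have $b\ge H/4$ when $s=1$ and $|\xi|>H$, and also when $s=N$ and $|u|>HN$. In these two regions, respectively,

$$|b_k|^2\ge\frac{(u-u_k)^2}{4N^4}+\frac{(\xi-\xi_k)^2}4,\qquad|b_k|^2\ge\frac{(u-u_k)^2+(\xi-\xi_k)^2}{4N^2}.$$

The integral of (16) over either region is thus at most $Cm^3N^2e^{-cH^2/m^2}$. This bounds the tails of the spectrogram marginals. A convolution with a symmetric probability density keeps at least half of the mass that lies outside a symmetric interval, which yields (15). □

## 5 Best Basis Search

Given a signal, we do not know its best atoms, so we cannot compute (6). It is enough to know that a good segmentation exists, because energy is additive over the intervals of a segmentation. This is the principle of the best basis algorithm [4], and of its variants for more flexible local cosine libraries [7] [17].

**Theorem 2** *Given $m$, $N$, $\epsilon$ and any $f\in\mathbf L^2(\mathbf R)$, one can select a set $\Lambda$ of at most $n=Cm^3L^3$ vectors, from one basis of the library, such that*

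$$\|f-\mathbf P_\Lambda f\|\le\sigma_m(f)+\epsilon\|f\|.\tag{17}$$

*The selection uses at most $CNm^5L^3$ inner products $\langle f,\psi_{I,p}\rangle$, and $CN(mL)^{10}$ further arithmetic operations. With $n=Cm^2L^3$, the same algorithm gives*

$$\|f-\mathbf P_\Lambda f\|\le\Big\|f-\sum_{k=1}^mc_kg_{\gamma_k}\Big\|+\epsilon\sum_{k=1}^m|c_k|\tag{18}$$

*for all $c_k\in\mathbf C$ and $\gamma_k\in\mathbf\Gamma_N$.*

Proof: consider all vectors of the library that satisfy (9), for the precision $\epsilon/2$. They involve $O(mKN)$ windows, of $O(L)$ different lengths. Their number is $O(K^2NL+mKNL^2)$, which is $O(Nm^5L^3)$.

We form a graph whose vertices are the pairs $(a,\eta)$ of an endpoint and a radius. Each window is an edge from its left pair to its right pair. Any path extends to a segmentation, by repeating its first and last lengths and radii. The vectors along a path are therefore orthonormal.

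For each edge we sort the energies $|\langle f,\psi_{I,p}\rangle|^2$. We then visit the vertices from left to right. For each vertex and each $j\le n$, we compute the largest energy of at most $j$ vectors on a path ending at this vertex. This takes $O(n^2)$ operations per edge, which is within the stated bound. The result maximizes $\|\mathbf P_\Lambda f\|$, and hence minimizes the error, over all sets of at most $n$ vectors on a path.

Choose a span $\mathbf V$ of $m$ atoms of $\mathbf\Gamma_N$ such that the projection $h$ of $f$ on $\mathbf V$ satisfies $\|f-h\|\le\sigma_m(f)+\frac\epsilon2\|f\|$. Theorem 1 provides a set $\Lambda'$ that lies on a path, and

$$\|f-\mathbf P_\Lambda f\|\le\|f-\mathbf P_{\Lambda'}f\|\le\|f-\mathbf P_{\Lambda'}h\|\le\|f-h\|+\tfrac\epsilon2\|h\|.$$

Since $\|h\|\le\|f\|$, this proves (17). We derive (18) from (10) in the same way. □

The output can be converted back into a Gabor expansion. For each normalized window $w$, the function $w/g$ has the same support and also satisfies (5). Periodize it with a period $T\ge4$ and multiply by $g$. The result differs from $w$ by at most $Ce^{-cT^2}$ in norm. Truncating the Fourier series of the periodic factor to the indexes $|q|\le T^5$ adds an error of the same form.

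After a modulation, a dilation and a translation, each $\psi_{I,p}$ is thus within $Ce^{-cT^2}$ of a combination of $O(T^5)$ atoms of scale $|I|$. The coefficients of $\mathbf P_\Lambda f$ have an $\ell^1$ norm of at most $\sqrt n\,\|f\|$. With $T=C\sqrt L$, we obtain $O(m^3L^{11/2})$ Gabor atoms that approximate $f$ within $\sigma_m(f)+2\epsilon\|f\|$. Their indexes may lie outside $\mathbf\Gamma_N$.

## 6 Limits of Orthogonal Approximations

The competition observed in [11] has a real cost. To isolate $m$ impulses, a segmentation must cut the time axis $m$ times, and each cut divides all the tones that are present. The following theorem quantifies this familiar obstruction.

**Theorem 3** *There exists $c>0$ such that, for $m$ large enough and $N=2m^{13}$, some sum $f$ of $2m$ atoms of $\mathbf\Gamma_N$, with coefficients equal to 1, satisfies*

$$\|f-\mathbf P_\Lambda f\|^2\ge c\|f\|^2\tag{19}$$

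*for every set $\Lambda$ of at most $cm^2$ vectors from one basis of the library.*

Appendix C gives the proof. In this example $\sum|c_k|\le C\sqrt m\,\|f\|$, so (10) reaches any fixed relative error with $O(m^2\log^3m)$ vectors. The bound (10) is therefore sharp up to logarithmic factors.

The uniformity of (8) depends upon the window. Suppose that we replace $g$ by a multiple of the smooth function $\cos(t^2)/(1+t^2)$. For small $\tau>0$,

$$f_\tau(t)=\frac{1-\cos\tau t}{1+t^2}\,\cos(t^2)$$

is a combination of three atoms, of indexes $(1,0,0)$ and $(1,0,\pm\tau)$. An integration over $[1/\tau,2/\tau]$ gives $\|f_\tau\|\ge c\tau^{3/2}$. The amplitude $(1-\cos\tau t)/(1+t^2)$ has a maximum and a total variation bounded by $C\tau^2$. A direct estimate and van der Corput's second derivative bound thus yield

$$|\langle f_\tau,\psi_{I,p}\rangle|\le C\tau^2\min\big(|I|^{1/2},|I|^{-1/2}\big)\le C\sqrt\tau\,\|f_\tau\|.$$

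Any basis of the library needs at least $c/\tau$ vectors to capture half of the energy of $f_\tau$. For this window, no bound in terms of $m$, $N$ and $\epsilon$ exists.

## 7 Conclusion

For Gaussian atoms, the advantage of a redundant dictionary over a best local cosine basis is polynomially limited. Up to logarithms of $mN/\epsilon$, an expansion with $m$ atoms costs $m^2$ orthonormal vectors in the worst case when its coefficients are polynomially bounded relative to its norm, and never more than $m^3$. One deterministic search competes with all these expansions at once, without estimating their parameters.

We have not determined the exact exponent for unrestricted coefficients, which lies between 2 and 3. The cubic term counts the zeros of $m$ successive Wronskians. The last of them has fewer than $m^2/2$ zeros, which suggests that the exponent may be 2.

## Appendix A: *Proof of Lemma 1*

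A dilation reduces the proof to $s=1$, without changing $b_k$ or $\zeta$. We suppose that $\|f\|=1$. Let

$$\mathcal Wf(z)=\int f(t)\,g(t-z)\,dt,\qquad z\in\mathbf C.$$

A Gaussian integral shows that $\mathcal Wg_{\gamma_k}$ is a nonzero multiple of $e^{q_k}$, where

$$q_k(z)=-\frac{(z-u_k-is_k^2\xi_k)^2}{2(1+s_k^2)}.$$

The derivatives $q_k'$ are distinct, so the $e^{q_k}$ are linearly independent. The $n$-th derivative of $e^{q_k}$ is $e^{q_k}$ times a polynomial of degree $n$. The Wronskian of $e^{q_1},\dots,e^{q_k}$ is therefore $D_ke^{q_1+\dots+q_k}$, where $D_k$ is a nonzero polynomial of degree at most $k(k-1)/2$. We set $D_0=1$ and define $Z_k$ as the multiset of zeros of $D_kD_{k-1}$. It has at most $(k-1)^2$ points.

We now center the transform at $\zeta=u-i\xi$. Let

$$F(z)=\int f(t+u)e^{-i\xi t}g(t-z)\,dt=e^{-i\xi z-\xi^2/2}\,\mathcal Wf(z+\zeta).$$

Then $|F(0)|=|\langle f,g_\gamma\rangle|$, and the Cauchy-Schwarz inequality gives $|F(z)|\le e^{|z|^2/2}$. The function $F$ is a combination of the $e^{Q_k}$, where $Q_k(z)=q_k(z+\zeta)-i\xi z$. We have $Q_k'(0)=b_k$ and $|Q_k''|\le1$. A factor common to all the functions comes out of a Wronskian, so the polynomial factors of the new Wronskians are $D_k(z+\zeta)$. We translate the $D_k$ and the $Z_k$ accordingly, and read (13) and (14) with $\zeta=0$.

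Let $\mathcal L_k$ be the monic differential operator of order $k$ that annihilates $e^{Q_1},\dots,e^{Q_k}$. The function $\mathcal L_{k-1}e^{Q_k}$ is a quotient of two successive Wronskians, and equals $e^{Q_k}D_k/D_{k-1}$. If $\mu_k$ is its logarithmic derivative, then $\mathcal L_k=(\partial-\mu_k)\mathcal L_{k-1}$. We obtain the classical Frobenius factorization

$$(\partial-\mu_d)\cdots(\partial-\mu_1)F=0,\qquad\mu_k=Q_k'+\frac{D_k'}{D_k}-\frac{D_{k-1}'}{D_{k-1}}.\tag{20}$$

Suppose that $|F(0)|>e^{-R^2}$. We shall find a disk where (20) is impossible.

For $|z|\le8R$ we have $|F(z)/F(0)|<e^{33R^2}$. By Jensen's formula, $F$ has at most $48R^2$ zeros in $|z|\le4R$. We use Landau's lemma [15, §3.9]. It states that if $F$ is holomorphic and $|F(z)/F(0)|<e^{B}$ for $|z|\le r$, with $B>1$, then

$$\Big|\frac{F'(z)}{F(z)}-\sum_{F(v)=0,\ |v|\le r/2}\frac1{z-v}\Big|\le\frac{CB}r\qquad\text{for }|z|\le r/4.\tag{21}$$

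With $r=8R$, the right side is at most $CR$.

Let $X$ be the multiset formed by the zeros of $F$ and the points of all the $Z_k$ that lie in $|v|\le4R$. By (14), it has at most $49R^2$ points. The average of

$$U(z)=\sum_{v\in X}\frac1{|z-v|}$$

over the disk $|z|\le R$ is at most $2|X|/R\le98R$. Hence $U>200R$ on less than half of this disk. Let $\delta=1/20$. The disks of radius $2\delta$ centered on $X$ also cover less than half of it. There thus exists $|z_0|\le R$, at a distance at least $2\delta$ from $X$, with $U(z_0)\le200R$.

On the disk $\Delta=\{|z-z_0|\le\delta\}$ we have $|z|\le2R$ and $U(z)\le400R$. For $z\in\Delta$ and $|v|>4R$, we also have $|z-v|\ge\frac25(R+|v|)$. The functions

$$\nu_k=\frac{F'}F-\mu_k+b_k$$

are therefore holomorphic near $\Delta$, and (21) implies that on $\Delta$

$$|\nu_k|\le CA_k,\qquad A_k=R+\sum_{v\in Z_k}\frac1{R+|v|}.\tag{22}$$

Define $G_0=1$ and

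$$G_k=G_{k-1}-\frac{G_{k-1}'+\nu_kG_{k-1}}{b_k}.\tag{23}$$

Then $(\partial-\mu_k)(FG_{k-1})=-b_kFG_k$, so (20) gives $G_d=0$.

To estimate the $G_k$ we use the majorant norms

$$|G|_r=\sum_{n\ge0}\frac{|G^{(n)}(z_0)|}{n!}\,r^n.$$

They are submultiplicative, and $|G|_r+h|G'|_r\le|G|_{r+h}$ for $h\ge0$. Cauchy's inequalities and (22) give $|\nu_k|_{\delta/2}\le2CA_k$. Let

$$r_k=\frac\delta2-\sum_{j\le k}\frac1{|b_j|},\qquad e_k=|G_k-1|_{r_k}.$$

By (13), the $r_k$ are positive if $\theta<\delta/2$. Equation (23) implies

$$e_k\le|G_{k-1}-1|_{r_k}+\frac{|G_{k-1}'|_{r_k}}{|b_k|}+\frac{2CA_k}{|b_k|}\,|G_{k-1}|_{r_k}\le e_{k-1}+\frac{2CA_k}{|b_k|}(1+e_{k-1}).$$

Since $e_0=0$ and $\sum_kA_k/|b_k|\le\theta$, we obtain $1+e_d\le e^{2C\theta}$. The constant $C$ does not depend upon $\theta$, so we can fix $\theta$ small enough that $e_d<1$. This contradicts $G_d=0$. □

## Appendix B: *Proof of Theorem 1*

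We number the atoms so that the first $d$ span $\mathbf V$. Let $f\in\mathbf V$ with $\|f\|=1$. We set

$$R^2=AL,\qquad\kappa=\frac{8R}\theta,\qquad H=\kappa\, m^{5/2},\qquad M=HN,$$

where $A\ge1$ is a constant chosen at the end. Until then, $C$ and $c$ do not depend upon $A$. We first reduce $\mathcal B$ to a finite set. We then use Lemma 1 to recognize negligible vectors, and we count the others.

*Reduction to a finite set.* Let $\mathcal I$ be the set of intervals of the segmentation that meet $[-2M,2M]$. By (7) they have length at most $M$, and thus lie in $[-3M,3M]$. Equations (6) and (7) give

$$\#\mathcal I\le10\int_{-3M}^{3M}\frac{dt}{\ell(t)}\le Cm\log M\le CmR^2.\tag{24}$$

Their lengths take at most $C\log(mM)\le CR^2$ values. Let

$$\Omega=\{(I,p):\ I\in\mathcal I,\ 0\le p\le H|I|+R^4\}.$$

This set has at most $C(mNR)^6$ elements.

If $I\notin\mathcal I$ and $t\in\bar I$, then $|I|/2\le(2N+|t|)/8\le|t|/4$. Hence $w_I$ is supported in $|t|>M$. By Bessel's inequality and Lemma 2, the coefficients of $f$ on all these intervals have a total energy of at most $Cm^3N^2e^{-cR^2}$.

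Next write $f=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $[-H,H]$. Lemma 2 bounds $\|f_1\|^2$ by the same quantity. If $p>H|I|$ then $\omega_{I,p}\ge2H$, and (5) gives $|\langle f_0,\psi_{I,p}\rangle|\le Ce^{-c\sqrt p}$. We sum over $p>H|I|+R^4$ and $I\in\mathcal I$, and obtain

$$\sum_{(I,p)\notin\Omega}|\langle f,\psi_{I,p}\rangle|^2\le C(mNR)^6e^{-cR^2}.\tag{25}$$

*Regular pairs.* Consider the pairs $(I,\omega)$ with $\omega=\pm\omega_{I,p}$ and $(I,p)\in\Omega$. To each we associate the scale $s=|I|/\kappa$ and the box

$$B(I,\omega)=\Big\{(u,\xi):\ \operatorname{dist}(u,I)\le2|I|,\ \ |\xi-\omega|\le\frac{\kappa^4}{|I|}\Big\},$$

whose area is $10\kappa^4$. The pair is *regular* if (13) and (14) hold, at this scale, at every point of the box. This property does not depend upon $f$.

Let $\phi(t)=|I|^{-1/2}w_I(t)e^{i\omega t}$. The spectrogram of $\phi$ at the scale $s$ has a mass of at most $Ce^{-c\kappa^2}$ outside the box. Indeed, the support of $\phi$ is at a distance at least $\frac32\kappa s$ from the time edges of the box. In frequency, (5) bounds the energy of $\hat\phi$ farther than $\kappa^4/(2|I|)$ from $\omega$. The remaining margin equals $\kappa^3/(2s)$, which absorbs the Gaussian convolution.

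We split the integral (3) between the box and its complement, and apply the Cauchy-Schwarz inequality to each part. For a regular pair, Lemma 1 yields

$$|\langle f,\phi\rangle|\le C\kappa^2e^{-R^2}+Ce^{-c\kappa^2}\le Ce^{-cR^2}.$$

Let $\Lambda$ be the set of $\psi_{I,p}$, with $(I,p)\in\Omega$, for which at least one of the two pairs $(I,\pm\omega_{I,p})$ is not regular. Each $\psi_{I,p}$ is a combination of the two corresponding functions $\phi$, with coefficients of modulus $1/\sqrt2$. With (25), we derive

$$\|f-\mathbf P_\Lambda f\|^2\le C(mNR)^6e^{-cR^2}.\tag{26}$$

*Number of irregular pairs.* Fix a length $|I|$. The scale $s$ and the multisets $Z_k$ are then fixed. We use the coordinates

$$x=\frac{\inf I}{|I|},\quad y=|I|\omega,\qquad x_k=\frac{u_k}{|I|},\quad y_k=|I|\xi_k,\qquad x_v=\frac{\operatorname{Re}v}\kappa,\quad y_v=-\kappa\operatorname{Im}v.$$

The values of $x$ are integers and the values of $y$ are $\pi$-separated. Each coordinate takes at most $2\,\#\Omega$ values. Hence, for any real $a$,

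$$\sum_x\frac1{1+|x-a|}\le C\kappa^2,\qquad\sum_y\frac1{1+|y-a|}\le C\kappa^2,\qquad\sum_y\frac1{\kappa^2+(|y-a|-\kappa^4)_+}\le C\kappa^2.\tag{27}$$

If $(u,\xi)\in B(I,\omega)$ and $\zeta=u/s-is\xi$, then

$$|v-\zeta|\ge\kappa\,(|x-x_v|-3),\qquad|v-\zeta|\ge\frac{|y-y_v|-\kappa^4}\kappa.\tag{28}$$

We set aside two kinds of pairs.

- Those with $|y-y_k|\le2\kappa^4$ for some $k\le d$. There are at most $Cd\kappa^4$ for each interval.
- Those with $|x-x_v|\le4$ and $|y-y_v|\le2\kappa^4$ for some point $v$ of some $Z_k$. There are at most $Cd^3\kappa^4$ for each length.

Take a remaining pair and a point of its box. By (28), every $v$ satisfies $|v-\zeta|>\kappa>4R$, so (14) holds. It remains to study (13).

If $s_k>s$, then (12) and $|y-y_k|>2\kappa^4$ give

$$\frac1{|b_k|}\le\frac{C\kappa}{1+|y-y_k|}.\tag{29}$$

Suppose now that $s_k\le s$. Since $\ell$ is 1-Lipschitz, (7) implies $s_k+|u-u_k|\ge\ell(u)\ge2|I|$. Thus $|u-u_k|\ge|I|\ge s_k$, and (12) gives both

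$$\frac1{|b_k|}\le\frac C{\kappa\,(1+|x-x_k|)}\qquad\text{and}\qquad\frac1{|b_k|}\le\frac{4s}{s_k+|u-u_k|}.\tag{30}$$

The second bound and the definition (6) yield

$$\sum_{k\le d,\ s_k\le s}\frac R{|b_k|}\le\frac{4sR}{\ell(u)}\le\frac{2R}\kappa=\frac\theta4.$$

Recall that $R=\theta\kappa/8$. By (28), (29) and (30), the left side of (13) is bounded over the whole box by $\theta/4+C(S_1+S_2+S_3)$, where $k\le d$ in each of the sums

$$S_1=\sum_{s_k>s}\frac{\kappa^2}{1+|y-y_k|},\qquad S_2=\sum_{s_k>s}\ \sum_{v\in Z_k}\frac1{(1+|y-y_k|)(1+|x-x_v|)},$$

$$S_3=\sum_{s_k\le s}\ \sum_{v\in Z_k}\frac1{(1+|x-x_k|)\big(\kappa^2+(|y-y_v|-\kappa^4)_+\big)}.$$

In $S_2$ and $S_3$, the atom provides the decay along one axis and the point $v$ along the other. By (27), the sum of $S_1$ over the pairs of one interval is at most $Cd\kappa^4$. The sum of $S_2+S_3$ over all pairs of one length is at most $Cd^3\kappa^4$.

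A remaining pair that is not regular must satisfy $S_1+S_2+S_3\ge c$. There are at most $CmR^2$ intervals and $CR^2$ lengths. Including the pairs that were set aside, we obtain

$$|\Lambda|\le C\,(md+d^3)\,\kappa^4R^2\le CA^3(md+d^3)L^3.$$

Finally, since $R^2=A\log(2mN/\epsilon)$, we can fix the constant $A$ so that the right side of (26) is at most $\epsilon^2$ for all $m$, $N$ and $\epsilon$. This proves (8). The bounds (9) follow from the definition of $\Omega$. □

## Appendix C: *Proof of Theorem 3*

Let $f=f_1+f_2$, with

$$f_1=\sum_{k=1}^mg_{(m^{-12},\,k,\,0)},\qquad f_2=\sum_{j=1}^mg_{(m,\,0,\,jm)}.$$

A dilation by a power of 2 in $[m^{12},2m^{12})$ preserves the library and brings these indexes into $\mathbf\Gamma_N$. It is thus enough to prove (19) for $f$. As $m$ increases, $\|f_1\|^2$ and $\|f_2\|^2$ are equivalent to $m$. Moreover $\int|f_1|\le Cm^{-5}$ and $|f_2|\le\sqrt m$, so $\langle f_1,f_2\rangle$ tends to 0.

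Suppose that $|\Lambda|\le\rho m^2$ and $\|f-\mathbf P_\Lambda f\|^2<\rho\|f\|^2$, for a small constant $\rho$. An interval is *short* if $|I|\le m^{-6}$. Let $\Lambda_1$ be the set of vectors of $\Lambda$ whose interval is short, and let $\Lambda_2=\Lambda\setminus\Lambda_1$. We have $|\langle f_2,\psi\rangle|\le Cm^{-5/2}$ on $\Lambda_1$, and $|\langle f_1,\psi\rangle|\le Cm^{-2}$ on $\Lambda_2$. Hence $\mathbf P_{\Lambda_1}f_2$ and $\mathbf P_{\Lambda_2}f_1$ have norms $O(1/m)$. For $m$ large enough, it follows that

$$\|f_1-\mathbf P_{\Lambda_1}f_1\|^2+\|f_2-\mathbf P_{\Lambda_2}f_2\|^2\le3\rho m.\tag{31}$$

We say that $k\in\{1,\dots,m\}$ is *marked* if a short interval of the segmentation is within a distance $1/m$ of $k$. If $k$ is not marked, then $\mathbf P_{\Lambda_1}f_1$ vanishes on $[k-\frac1{2m},k+\frac1{2m}]$, where $f_1$ has an energy of at least $1-o(1)$. By (31), at most $4\rho m$ integers are not marked. For $\rho$ small, there are thus at least $m/2$ integers $k$ such that $k$ and $k+1$ are both marked. Let $J$ be the union of the corresponding intervals $[k+\frac14,k+\frac34]$.

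We have $f_2(t)=m^{-1/2}g(t/m)\sum_je^{ijmt}$. The trigonometric sum has period $2\pi/m$ and mean square $m$, and $g(t/m)\ge g(1)$ on $J$. Hence

$$\int_J|f_2(t)|^2dt\ge c_0m,\tag{32}$$

where $c_0>0$ does not depend upon $\rho$.

If a window $w_I$ meets $J$, then $I$ lies between short intervals located near two consecutive integers, so $|I|\le2$. For such an interval, two integrations by parts give

$$|\langle f_2,\psi_{I,p}\rangle|\le C\sqrt{\frac{|I|}m}\ \sum_{\pm}\sum_{j=1}^m\frac1{\big(1+|I|\,|jm\pm\omega_{I,p}|\big)^2}\le C\sqrt{\frac{|I|}m}\,\min\Big(m,\,1+\frac1{m|I|}\Big)\le\frac C{\sqrt m}.$$

Only these vectors contribute to $\mathbf P_{\Lambda_2}f_2$ on $J$, so its energy on $J$ is at most $C|\Lambda|/m\le C\rho m$. With (32), we obtain

$$\|f_2-\mathbf P_{\Lambda_2}f_2\|\ge\sqrt{c_0m}-\sqrt{C\rho m}.$$

This contradicts (31) when $\rho$ is small enough. □
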